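# On Controller Order, Strong Duality, and Local Minima in Quadratically Constrained Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear quadratic regulator (LQR) with $n$ states, $m$ inputs, and $k$ possibly indefinite quadratic constraints, in continuous and discrete time. The decision variable is a stabilizing state-feedback controller with $q$ internal states. We determine exactly which state-input Gramians these controllers produce, and derive two sharp thresholds. First, under stabilizability and a reachability condition, strong duality holds for all strictly feasible instances with a feasible dual if and only if $q\ge m$ or $k<(q+1)n+(q+1)(q+2)/2$. This holds for every nonzero initial covariance, including that of a deterministic initial state. Second, for a positive definite initial covariance, every local minimum with fewer than $n$ active constraints is global, without any constraint qualification. In the same setting, $n$ constraints can create a spurious local minimum for every plant, and when $m\ge2$ it persists at every controller order.

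## I. Introduction

The linear quadratic regulator (LQR) is nonconvex in the feedback gain, yet it behaves much like a convex problem. For a positive definite initial covariance its cost is gradient dominated [1], so every local minimum is global. It also has no duality gap. Watanabe and Zheng [2], [3] prove the latter by passing to a semidefinite program (SDP) with the constraint $\operatorname{rank}Z\le n$, and then showing that this constraint can be dropped. Their analysis in [3] covers both time domains and singular initial covariances. They observe that strong duality is less fragile than gradient dominance, and they suggest studying harder control problems through matrix quadratic programming.

This paper determines how far both properties extend when quadratic constraints are added. Lower bounds on excitation, bounds on exchanged power, and bounds on energy ratios all have indefinite weights. For such constraints the usual convex reformulation of LQR is only a relaxation, and a controller with memory can outperform every static gain.

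Several related results are known. Over all square-integrable inputs, the S-procedure is lossless for any number of quadratic constraints [4], [5]. In stochastic control, the SDP value is attained by adding independent noise to the input [6]. These results do not give the order that a deterministic time-invariant controller needs. Over static policies, strong duality and global convergence are known for convex risk and cost constraints [7], [8]. Benign landscapes are also known for several problems with convex specifications [9], including mixed $\mathcal H_2/\mathcal H_\infty$ control [10] and full-order LQG control [11]. To our knowledge, none of this work covers indefinite constraints at a fixed controller order.

We prove three main results, each in both time domains.

1. *Rank measures memory* (Theorem 1). For a positive definite initial covariance, the SDP with $\operatorname{rank}Z\le n+q$ describes exactly the stabilizing controllers of order $q$. For a singular covariance, we give the exact correction.
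2. *The order that closes the duality gap is explicit* (Theorem 2). Under Assumptions 1 and 2 below, it depends only on $n$, $m$, and $k$, and it never exceeds $m$. The bound is attained for every plant and every positive definite cost.
3. *A spurious local minimum needs at least $n$ active constraints* when the state Gramian is nonsingular (Theorem 3). This count is sharp. For a positive definite initial covariance and at least two inputs, raising the controller order does not improve it (Theorem 4).

Our proofs build on several earlier ideas. The dimension count in Theorem 2 is that of Barvinok [12] and Pataki [13], which Beck [14] applied to matrix quadratic programs. For static gains and a positive definite covariance, sufficiency follows directly from that count, and we do not regard this case as new. Our contribution there is to turn higher-rank points into controllers, and to keep them stabilizing when the covariance is singular. Theorem 1 is related to covariance assignment [15], [16] and uses a factorization as in [17]. Theorem 3 treats the controller as a Burer–Monteiro factor [18]. General criteria for such factorizations involve face dimensions under a smoothness assumption [19], or openness of the parametrization [20]. Our criterion only counts active constraints, and the feasible set need not be smooth.

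Section II sets up the problem, Section III states the results, and Section IV proves them. Section V concludes, and the Appendix proves two technical lemmas.

## II. Problem formulation

### A. Continuous-time and discrete-time constrained LQR

Consider the plant
$$\delta x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
where $\delta$ is the derivative in continuous time (CT) and the forward shift in discrete time (DT). Stable means Hurwitz in CT and Schur in DT. The stability boundary is the imaginary axis or the unit circle, respectively. Let $W=\mathbb E[x_0x_0^{\mathsf T}]$, and write $W=EE^{\mathsf T}$ with $E\in\mathbb R^{n\times\rho}$ of full column rank.

**Assumption 1.** $(A,B)$ is stabilizable, $W\ne0$, and $(A,[B\ \ E])$ is controllable.

The last condition is automatic if $W\succ0$. In general, it amounts to discarding states that are never reached.

A controller of order $q\ge0$ has the form
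$$\begin{bmatrix}u\\ \delta\xi\end{bmatrix}=\mathsf K\begin{bmatrix}x\\ \xi\end{bmatrix},\qquad \mathsf K=\begin{bmatrix}D_c&C_c\\ B_c&A_c\end{bmatrix},\qquad \xi_0=0\in\mathbb R^q .$$
Let $\mathcal K_q$ be the open set of $\mathsf K$ for which $A_{\mathsf K}=\operatorname{diag}(A,0)+\operatorname{diag}(B,I)\mathsf K$ is stable. Thus $\mathcal K_0$ consists of the stabilizing static gains.

For $\mathsf K\in\mathcal K_q$, the Gramian of $z=(x,u)$ is
$$Z(\mathsf K)=\mathbb E\int_0^\infty zz^{\mathsf T}dt\quad\text{(CT)},\qquad Z(\mathsf K)=\mathbb E\sum_{t=0}^\infty z_tz_t^{\mathsf T}\quad\text{(DT)}.$$
Its upper-left $n\times n$ block is denoted by $Z_{11}$. The Gramian of $(x,\xi)$ is denoted by $X_{\mathsf K}$.

Given arbitrary symmetric weights $Q_0,\dots,Q_k\in\mathbb S^{n+m}$, set $J_i(\mathsf K)=\langle Q_i,Z(\mathsf K)\rangle$. We study
$$p_q^\star=\inf_{\mathsf K\in\mathcal K_q}J_0(\mathsf K)\quad\text{subject to}\quad J_i(\mathsf K)\le b_i,\quad i=1,\dots,k. \tag{Primal}$$

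### B. A common SDP relaxation

Let $\Gamma_0=[I\ \ 0]$ and $\Gamma_1=[A\ \ B]$. Define
$$(F,G)=\tfrac1{\sqrt2}(\Gamma_0+\Gamma_1,\ \Gamma_0-\Gamma_1)\quad\text{(CT)},\qquad (F,G)=(\Gamma_1,\Gamma_0)\quad\text{(DT)}.$$
In both cases, the Lyapunov operator that [3] expresses through $\Psi$ equals $\mathcal A(Z)=FZF^{\mathsf T}-GZG^{\mathsf T}$. The upper-left block of the closed-loop Lyapunov equation shows that every $Z(\mathsf K)$ belongs to
$$\mathcal Z=\{Z\succeq0:\ \mathcal A(Z)+W=0\}.$$
This gives the relaxation
$$p^\star_{\rm sdp}=\inf_{Z\in\mathcal Z}\langle Q_0,Z\rangle\quad\text{subject to}\quad\langle Q_i,Z\rangle\le b_i,\quad i=1,\dots,k. \tag{1}$$

### C. Problem statement

**Problem 1.** Determine which points of $\mathcal Z$ are produced by controllers of order $q$. Then find how many constraints (Primal) admits before it can have a duality gap, and before it can have a spurious (non-global) local minimum.

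## III. Strong duality and local minima in constrained LQR

### A. Rank and controller order

**Theorem 1 (Realization).** Suppose Assumption 1 holds, and let $Z\in\mathcal Z$. Then $Z=Z(\mathsf K)$ for some $\mathsf K\in\mathcal K_q$ if and only if

1. $\operatorname{rank}Z-\operatorname{rank}Z_{11}\le q$, and
2. $[A-sI\ \ B]Z$ and $Z_{11}$ have the same range in $\mathbb C^n$ for every $s$ on the stability boundary.

In particular, if $W\succ0$, then
$$\{Z(\mathsf K):\mathsf K\in\mathcal K_q\}=\{Z\in\mathcal Z:\operatorname{rank}Z\le n+q\}.$$

The case $q=0$, $W\succ0$ is the equivalence proved in the appendix of [3]. Theorem 1 shows that any Gramian produced by a stabilizing controller is also produced by one of order $m$, however large $n$ is.

### B. Lagrange dual formulation and strong duality

Attach a multiplier $P\in\mathbb S^n$ to the Lyapunov equation and multipliers $\lambda_i\ge0$ to the constraints. The Lagrangian is $\langle U(P,\lambda),Z\rangle+\langle P,W\rangle-\lambda^{\mathsf T}b$, where
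$$U(P,\lambda)=Q_0+\sum_{i=1}^k\lambda_iQ_i+\mathcal A^*(P).$$
Minimizing over $Z\succeq0$, with or without the bound $\operatorname{rank}Z\le n+q$, gives
$$d^\star=\sup_{P,\ \lambda\ge0}\ \langle P,W\rangle-\lambda^{\mathsf T}b\quad\text{subject to}\quad U(P,\lambda)\succeq0. \tag{Dual}$$
Weak duality reads $d^\star\le p^\star_{\rm sdp}\le p_q^\star$.

**Assumption 2.** Some stabilizing controller, of any order, satisfies all constraints strictly, and (Dual) is feasible.

Dual feasibility is automatic if $Q_0\succeq0$. Define
$$\nu(q)=(q+1)n+\frac{(q+1)(q+2)}2 .$$

**Theorem 2 (Strong duality).** Suppose Assumption 1 holds.

1. If Assumption 2 holds and either $q\ge m$ or $k<\nu(q)$, then $p_q^\star=d^\star$. If also $W\succ0$ and $Q_0\succ0$, then the infimum in (Primal) is attained.
2. For every $q<m$ and every $Q_0\succ0$, there are $\nu(q)$ constraints, satisfied strictly by a static gain, for which $d^\star<p_q^\star<\infty$.

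Hence, for each plant, the least order that closes the gap in all instances with $k$ constraints satisfying Assumption 2 is
$$\min\left\{m,\ \left\lfloor\frac{\sqrt{(2n+1)^2+8k}-(2n+1)}2\right\rfloor\right\}.$$
This number depends neither on the time domain nor on the rank of $W$.

### C. Local minima

Strong duality does not exclude spurious local minima. For that, we need to follow a line segment in the space of costs by small changes of the controller.

**Proposition 1.** Suppose Assumption 1 holds. Let $\mathsf K\in\mathcal K_q$ satisfy $Z_{11}(\mathsf K)\succ0$, and let $r=\operatorname{rank}X_{\mathsf K}$. Let $\mathcal I\subset\{0,\dots,k\}$, and suppose that $|\mathcal I|\le r$ or $r\ge n+m$. Then for every $Z'\in\mathcal Z$ and all small $t\ge0$, there is $\mathsf K_t\in\mathcal K_q$ with $\|\mathsf K_t-\mathsf K\|=O(\sqrt t)$ and
$$J_i(\mathsf K_t)=(1-t)J_i(\mathsf K)+t\langle Q_i,Z'\rangle,\qquad i\in\mathcal I. \tag{2}$$

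**Theorem 3 (Global optimality).** Suppose Assumption 1 holds. Let $\mathsf K$ be a local minimizer of (Primal) with $Z_{11}(\mathsf K)\succ0$, and let $r=\operatorname{rank}X_{\mathsf K}$. If fewer than $r$ constraints are active at $\mathsf K$, or if $r\ge n+m$, then $J_0(\mathsf K)=p^\star_{\rm sdp}$. Thus $\mathsf K$ is globally optimal among controllers of all orders.

In particular, if $W\succ0$, then:

1. every local minimizer with fewer than $n$ active constraints is global;
2. for $q\ge m$, every local minimizer with $(A_c,B_c)$ controllable is global, for any number of constraints.

No constraint qualification is needed. For static gains there are two further consequences.

**Corollary 1.** Suppose Assumption 1 holds, $W\succ0$, $q=0$, and $k<n$.

1. The feasible set of (Primal) is path-connected whenever it is nonempty.
2. Let $\phi:\mathbb R^{k+1}\to\mathbb R$ be convex and $C^3$, and let $K^\star$ minimize $f=\phi(J_0,\dots,J_k)$ on $\mathcal K_0$. On each compact subset of $\mathcal K_0$ there is a constant $C$ such that
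$$f(K)-f(K^\star)\le C\left(\|\nabla f(K)\|^{1/2}+\max\{0,-\lambda_{\min}(\nabla^2f(K))\}\right).$$

The second statement is a second-order substitute for gradient dominance, and it applies to smooth convex penalties. Up to constants, its right-hand side is the stationarity measure of the cubic-regularized Newton method [21].

The counts in Theorem 3 cannot be improved for any plant.

**Theorem 4 (Sharpness).** Suppose Assumption 1 holds and $q<m$.

1. There are controllers $\bar{\mathsf K}\in\mathcal K_q$ with $\operatorname{rank}Z(\bar{\mathsf K})=n+q$. Each of them is a spurious local minimizer of a strictly feasible instance with $n+q$ constraints. For $q=0$, the instance can be chosen with $Q_0\succ0$.
2. If $W\succ0$ and $m\ge2$, this instance for $q=0$ also has a spurious local minimizer in $\mathcal K_{q'}$ for every $q'\ge1$.

By Theorem 2, the instance in statement 2) has no duality gap at any order. The next example separates the two properties further, and shows that Theorem 3 needs $Z_{11}\succ0$.

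**Example 1.** Let $x_{t+1}=u_t$ with $n=m\ge2$ and $W=\operatorname{diag}(I_{n-1},0)$. Write $x^n,u^n$ for the last components. Over static gains, minimize
$$J_0=\sigma-2\,\mathbb E\sum_tx^n_tu^n_t\quad\text{subject to}\quad\sigma:=\mathbb E\sum_t(u_t^n)^2\le1.$$
Assumption 2 holds, with dual feasible point $\lambda=1$, $P=-e_ne_n^{\mathsf T}$. So there is no duality gap.

Let $(\alpha^{\mathsf T},\beta)$ be the last row of $K$. Then $\sigma\ge\|\alpha\|^2$, $x_0^n=0$, and $\mathbb E\sum_t(x_t^n)^2=\sigma$. Near $K=0$ this gives $\mathbb E\sum_{t\ge1}(u_t^n)^2=O(\|K\|^2)\sigma$, so $J_0\ge0$ by the Cauchy–Schwarz inequality. Thus $K=0$ is a local minimizer with no active constraint.

If the other rows of $K$ vanish, then $J_0=(1-2\beta)\sigma$. This is negative for $\beta=3/4$ and small $\alpha\ne0$, so $K=0$ is not global. $\square$

## IV. Proofs via rank-constrained SDPs

Call $Z\in\mathcal Z$ *regular* if $(F-\mu G)Z$ has rank $n$ whenever $|\mu|=1$. We use two facts.

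- Regularity is equivalent to $Z_{11}\succ0$ together with condition 2) of Theorem 1. In CT, this is because $F-\mu G$ is a nonzero multiple of $[A-sI\ \ B]$ with $s=(\mu-1)/(\mu+1)$, or of $\Gamma_0$ when $\mu=-1$. In DT, it is because $Z_{11}a=0$ forces $a^*FZ=a^*GZ=0$.
- If $W\succ0$, every point of $\mathcal Z$ is regular. Indeed, $a^*(F-\mu G)Z=0$ with $|\mu|=1$ gives $a^*Wa=-a^*\mathcal A(Z)a=0$.

### A. Proof of Theorem 1

Let $V\in\mathbb R^{(n+m)\times r}$, and let $V_u$ denote its last $m$ rows. A *generator* for $V$ is a pair $(\Phi,H)\in\mathbb R^{r\times r}\times\mathbb R^{r\times\rho}$ such that $\Phi$ is stable, the controllability Gramian of $(\Phi,H)$ is $I$, and
$$\Gamma_0V\Phi=\Gamma_1V,\qquad\Gamma_0VH=E. \tag{3}$$
Generators correspond smoothly and bijectively to solutions of
$$GV[\Phi_d\ \ H_d]=[FV\ \ E],\qquad\Phi_d\Phi_d^{\mathsf T}+H_dH_d^{\mathsf T}=I,\qquad\Phi_d\text{ Schur}. \tag{4}$$
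In DT the correspondence is the identity. In CT, substitution shows that it is the Cayley transform
$$\Phi_d=(I+\Phi)(I-\Phi)^{-1},\qquad H_d=\sqrt2(I-\Phi)^{-1}H.$$
The following lemma, proved in Appendix A, supplies solutions of (4).

**Lemma 1.** Let $\mathbf F,\mathbf G\in\mathbb R^{j\times r}$ and $\mathbf E\in\mathbb R^{j\times\rho}$ with $\rho\ge1$. Suppose that $\mathbf F\mathbf F^{\mathsf T}+\mathbf E\mathbf E^{\mathsf T}=\mathbf G\mathbf G^{\mathsf T}$, and that $\mathbf F-\mu\mathbf G$ has rank $j$ whenever $|\mu|=1$. Then $\mathbf G[\Phi_d\ \ H_d]=[\mathbf F\ \ \mathbf E]$ for some $[\Phi_d\ \ H_d]$ with orthonormal rows and $\Phi_d$ Schur.

*Necessity.* Condition 1) follows from $\operatorname{rank}Z\le\operatorname{rank}X_{\mathsf K}\le\operatorname{rank}Z_{11}+q$.

For 2), consider the closed-loop trajectories starting at the columns of $E$. We have $a^*[A-sI\ \ B]Z=0$ exactly when $\delta(a^*x)=s\,a^*x$ along all of them. These trajectories decay and $s$ is on the stability boundary. So this holds exactly when $a^*x\equiv0$, that is, when $Z_{11}a=0$.

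*Sufficiency.* Write $Z=VV^{\mathsf T}$ with $r=\operatorname{rank}Z$ columns. Let the columns of $T$ be an orthonormal basis of $\operatorname{range}Z_{11}$. By 2), this subspace contains the ranges of $FV$ and $GV$, and hence that of $E$. Also by 2), Lemma 1 applies to $(T^{\mathsf T}FV,T^{\mathsf T}GV,T^{\mathsf T}E)$. It gives a solution of (4), and thus a generator $(\Phi,H)$.

By 1), the kernel of $\Gamma_0V$ has dimension at most $q$. It meets $\operatorname{range}H$ only at zero, because $\Gamma_0VH=E$ is injective. We can therefore choose $N\in\mathbb R^{q\times r}$ with $NH=0$ that is injective on this kernel. The matrix $R$ below is then injective, and we can choose $\mathsf K$ such that
$$R=\begin{bmatrix}\Gamma_0V\\ N\end{bmatrix},\qquad\mathsf KR=\begin{bmatrix}V_u\\ N\Phi\end{bmatrix}. \tag{5}$$
By (3),
$$A_{\mathsf K}R=R\Phi,\qquad RH=\begin{bmatrix}E\\0\end{bmatrix}. \tag{6}$$

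So $\operatorname{range}R$ is an invariant subspace on which $A_{\mathsf K}$ is stable. The pair $(A_{\mathsf K},\operatorname{diag}(B,I))$ is stabilizable, and so is the pair it induces on the quotient by $\operatorname{range}R$. Adding a feedback that vanishes on $\operatorname{range}R$, we obtain $\mathsf K\in\mathcal K_q$ that still satisfies (5). Then (6) gives $X_{\mathsf K}=RR^{\mathsf T}$, and (5) gives $Z(\mathsf K)=VV^{\mathsf T}$.

The statement for $W\succ0$ follows because every point of $\mathcal Z$ is then regular. $\square$

### B. Proof of Theorem 2

For $Z\in\mathcal Z$, define the face
$$\mathcal F(Z)=\{Z'\in\mathcal Z:\operatorname{range}Z'\subset\operatorname{range}Z\}.$$
It is closed and convex, and it contains no line. Rank reduction moves to its relative boundary. When $W$ is singular, the point reached may not be the Gramian of any stabilizing controller. The next lemma, proved in Appendix B, resolves this difficulty.

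**Lemma 2.** Suppose Assumption 1 holds.

1. $\mathcal Z$ contains a regular matrix $Z^\circ\succ0$.
2. Let $Z$ be regular of rank $r>n$. Then $\mathcal F(Z)$ is unbounded and has dimension $\frac{r(r+1)}2-\frac{n(n+1)}2$. Its relative boundary is nonempty and consists of its points of rank less than $r$. Regular points of rank $r-1$ are dense in this boundary.

For $r=n+q+1$, this dimension equals $\nu(q)$.

**Proof of statement 1).** Mixing a strictly feasible Gramian with a small multiple of $Z^\circ$ gives a positive definite, strictly feasible point of (1). SDP duality [22, Th. 3.1] then gives $p^\star_{\rm sdp}=d^\star$, and this value is finite.

Fix $\gamma>d^\star$. By convexity, there is a positive definite $Z\in\mathcal Z$ with
$$\langle Q_0,Z\rangle<\gamma,\qquad\langle Q_i,Z\rangle<b_i,\quad i=1,\dots,k. \tag{7}$$
It has the same range as $Z^\circ$, so it is regular.

Suppose a regular $Z$ satisfies (7) and has rank $r>n+q$. Then $q<m$, so $\dim\mathcal F(Z)\ge\nu(q)>k$. Hence there is a direction $D\ne0$ parallel to $\mathcal F(Z)$ with
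$$\langle Q_i,D\rangle=0\quad(i\ge1),\qquad\langle Q_0,D\rangle\le0.$$
If the last inequality is strict, the ray from $Z$ along $D$ leaves the face, since $p^\star_{\rm sdp}$ is finite. Otherwise, one of the rays along $\pm D$ leaves it. In both cases we reach a relative boundary point satisfying (7). By Lemma 2, a nearby regular point of rank $r-1$ also satisfies (7).

Repeating this step gives a regular point of rank at most $n+q$ satisfying (7). Theorem 1 realizes it in $\mathcal K_q$, so $p_q^\star<\gamma$. Hence $p_q^\star=d^\star$.

If $Q_0\succ0$, then (1) has a minimizer. If also $W\succ0$, every point is regular. The reduction can then start at this minimizer and needs no perturbation, which proves attainment.

**Proof of statement 2).** Applying Lemma 2 repeatedly from $Z^\circ$ gives a regular $\bar Z$ of rank $n+q+1$. Put $\mathcal F=\mathcal F(\bar Z)$, $\nu=\nu(q)$, and $\ell(Z)=\langle Q_0,Z-\bar Z\rangle$.

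Since $\mathcal F$ is unbounded and $Q_0\succ0$, some relative interior point of $\mathcal F$ has $\ell>0$, and this point is regular. Each face in Lemma 2 has dimension at least two, so we can reduce the rank as above along directions with $\langle Q_0,D\rangle=0$. This gives a regular $Z_s\in\mathcal F$ of rank $n$ with $\ell(Z_s)>0$. By Theorem 1, $Z_s$ is the Gramian of a static gain.

Choose affine functions $\varphi_2,\dots,\varphi_\nu$ that vanish at $\bar Z$ and $Z_s$ and that, together with $\ell$, form coordinates on the affine hull of $\mathcal F$. Put $\varphi_1=-\sum_{i\ge2}\varphi_i$. Let $\Pi$ be the orthogonal projector onto $\ker\bar Z$, and impose
$$\varphi_i(Z)-\ell(Z)/\nu+\langle\Pi,Z\rangle\le0,\qquad i=1,\dots,\nu.$$
These constraints hold strictly at $Z_s$ and with equality at $\bar Z$.

Their sum gives $\ell(Z)\ge\nu\langle\Pi,Z\rangle\ge0$. If a feasible $Z$ has $\ell(Z)=0$, then $Z\in\mathcal F$ and every $\varphi_i(Z)$ vanishes, so $Z=\bar Z$. Thus $\bar Z$ is the unique minimizer of (1).

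The feasible points of rank at most $n+q$ form a nonempty closed set that excludes $\bar Z$. Since $Q_0\succ0$, the function $\ell$ attains a positive minimum on this set. Therefore $d^\star\le p^\star_{\rm sdp}<p_q^\star<\infty$. $\square$

### C. Proofs of Proposition 1, Theorem 3, and Corollary 1

We first lift small changes of a factor of $Z$ to small changes of the controller.

**Lemma 3.** Let $\mathsf K\in\mathcal K_q$ satisfy $Z_{11}(\mathsf K)\succ0$, and let $r=\operatorname{rank}X_{\mathsf K}$. There is a factorization $Z(\mathsf K)=VV^{\mathsf T}$ with $r$ columns such that:

1. the map $D\mapsto\mathcal A(VDV^{\mathsf T})$ from $\mathbb S^r$ to $\mathbb S^n$ is onto;
2. for every $V'$ near $V$ with $V'V'^{\mathsf T}\in\mathcal Z$, there is $\mathsf K'\in\mathcal K_q$ with $Z(\mathsf K')=V'V'^{\mathsf T}$ and $\|\mathsf K'-\mathsf K\|=O(\|V'-V\|)$.

*Proof.* Write $X_{\mathsf K}=RR^{\mathsf T}$ with $R$ injective, and put $V=\begin{bmatrix}I&0\\ D_c&C_c\end{bmatrix}R$. The range of $R$ is the closed-loop reachable subspace, so (6) defines a pair $(\Phi,H)$. This pair is a generator for $V$. If $N$ denotes the last $q$ rows of $R$, then (5) holds and $NH=0$.

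By (3), $\mathcal A(VDV^{\mathsf T})=(\Gamma_0V)\mathcal L_\Phi(D)(\Gamma_0V)^{\mathsf T}$, where $\mathcal L_\Phi$ is the Lyapunov operator of $\Phi$. This operator is invertible, and $\Gamma_0V$ has rank $n$. This proves 1).

For 2), let $\Theta=[\Phi_d\ \ H_d]$ be as in (4). The matrices $GV'\Theta$ and $[FV'\ \ E]$ have the same row Gram matrix. At $V'=V$ they coincide and have rank $n$. Normalize their rows by the inverse square root of this Gram matrix. Then complete both to orthogonal matrices $\Omega_1,\Omega_2$, by applying Gram–Schmidt to the same fixed extra rows.

The matrix $\Theta'=\Theta\Omega_1^{\mathsf T}\Omega_2$ is within $O(\|V'-V\|)$ of $\Theta$ and solves (4) for $V'$. It gives a nearby generator $(\Phi',H')$. Since $H$ is injective, so is $H'$. Set
$$N'=N(I-H'H'^\dagger),\qquad R'=\begin{bmatrix}\Gamma_0V'\\ N'\end{bmatrix},\qquad\mathsf K'=\mathsf K+\left(\begin{bmatrix}V_u'\\ N'\Phi'\end{bmatrix}-\mathsf KR'\right)R'^\dagger.$$
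Then $\|\mathsf K'-\mathsf K\|=O(\|V'-V\|)$, so $\mathsf K'$ is stabilizing. The primed matrices satisfy (5) and (6), so $Z(\mathsf K')=V'V'^{\mathsf T}$. $\square$

The next lemma absorbs a small rank-one term without adding a column. Define the linear map
$$\mathcal M(Z)=\big(\mathcal A(Z),\ (\langle Q_i,Z\rangle)_{i\in\mathcal I}\big).$$

**Lemma 4.** Let $V$ satisfy statement 1) of Lemma 3, let $|\mathcal I|\le r$, and let $y\in\mathbb R^{n+m}$. There are $C,t_0>0$ and a neighborhood of $V$ with the following property. For every $\tilde V$ in this neighborhood and every $t\in[0,t_0]$, some $V'$ with $r$ columns satisfies
$$\mathcal M(V'V'^{\mathsf T})=\mathcal M(\tilde V\tilde V^{\mathsf T}+tyy^{\mathsf T}),\qquad\|V'-\tilde V\|\le C\sqrt t.$$

*Proof.* For $(d,\eta)\in\mathbb R^r\times\mathbb R$, consider
$$\Delta=[\tilde V\ \ y]\begin{bmatrix}D&d\\ d^{\mathsf T}&\eta\end{bmatrix}[\tilde V\ \ y]^{\mathsf T},$$
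where $D\in\mathbb S^r$ is the least-norm solution of $\mathcal A(\Delta)=0$. By surjectivity, $D$ exists and is linear in $(d,\eta)$, with a bound that is uniform for $\tilde V$ near $V$.

The conditions $\langle Q_i,\Delta\rangle=0$ for $i\in\mathcal I$ are at most $r$ homogeneous equations in $r+1$ unknowns. Choose a solution with $\|d\|^2+\eta^2=1$ and $\eta\le0$. Then $\mathcal M$ is constant in $\tau$ along
$$[\tilde V\ \ y]\begin{bmatrix}I+\tau D&\tau d\\ \tau d^{\mathsf T}&t+\tau\eta\end{bmatrix}[\tilde V\ \ y]^{\mathsf T}. \tag{8}$$

There is a uniform $\tau_0\in(0,1]$ such that $\frac12I\preceq I+\tau D\preceq2I$ on $[0,\tau_0]$. On this interval, the Schur complement of the middle matrix satisfies
$$t+\tau\eta-\tau^2d^{\mathsf T}(I+\tau D)^{-1}d\ \le\ t-\tau^2\eta^2-\tfrac12\tau^2\|d\|^2\ \le\ t-\tfrac12\tau^2.$$
It equals $t$ at $\tau=0$. So for $t\le\tau_0^2/2$, it vanishes at some $\tau\le\sqrt{2t}$. At this $\tau$, the matrix (8) equals $V'V'^{\mathsf T}$ with
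$$V'=\tilde V(I+\tau D)^{1/2}+\tau yd^{\mathsf T}(I+\tau D)^{-1/2}.\qquad\square$$

*Proof of Proposition 1.* Take $V$ from Lemma 3, and let $Z_t=(1-t)VV^{\mathsf T}+tZ'$. It suffices to find $V_t=V+O(\sqrt t)$ with $\mathcal M(V_tV_t^{\mathsf T})=\mathcal M(Z_t)$. Indeed, then $V_tV_t^{\mathsf T}\in\mathcal Z$, and Lemma 3 gives $\mathsf K_t$.

If $|\mathcal I|\le r$, write $Z'=\sum_{j=1}^{n+m}y_jy_j^{\mathsf T}$. Start from $\sqrt{1-t}\,V$ and apply Lemma 4 once for each $y_j$.

If $r\ge n+m$, the polar decomposition gives $V=Z_0^{1/2}\Omega$, where $\Omega$ has orthonormal rows. Take $V_t=Z_t^{1/2}\Omega$, and use $\|Z_t^{1/2}-Z_0^{1/2}\|\le\|Z_t-Z_0\|^{1/2}$ in the spectral norm. $\square$

*Proof of Theorem 3.* Suppose that $Z'$ is feasible for (1) and $\langle Q_0,Z'\rangle<J_0(\mathsf K)$. Apply Proposition 1, with $\mathcal I$ consisting of $0$ and the active indices. For small $t>0$, the active constraints hold at $\mathsf K_t$ by (2), and the others hold by continuity. Also $J_0(\mathsf K_t)<J_0(\mathsf K)$, which contradicts local optimality.

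If $W\succ0$, then $Z_{11}\succ0$ and $r\ge n$. If also $(A_c,B_c)$ is controllable, the Popov–Belevitch–Hautus (PBH) test gives $X_{\mathsf K}\succ0$, so $r=n+q$. The two particular statements follow. $\square$

We will use the following weight twice. For $\bar K\in\mathcal K_0$, let $P$ solve the Lyapunov equation $[I\ \ \bar K^{\mathsf T}]\mathcal A^*(P)[I\ \ \bar K^{\mathsf T}]^{\mathsf T}=-I$. Then $-\mathcal A^*(P)$ is positive definite on $\ker[-\bar K\ \ I]$. Hence, for small $\kappa>0$,
$$Q_{\bar K}=[-\bar K\ \ I]^{\mathsf T}[-\bar K\ \ I]-\kappa\mathcal A^*(P)\succ0. \tag{9}$$
The associated cost is the energy of $u-\bar Kx$ plus the constant $\kappa\langle P,W\rangle$.

*Proof of Corollary 1.* For 1), fix a feasible $\bar K$ and take $Q_0=Q_{\bar K}$. Then $\bar K$ is the unique global minimizer.

By Theorem 1, $K\mapsto Z(K)$ maps $\mathcal K_0$ onto the closed set $\{Z\in\mathcal Z:\operatorname{rank}Z\le n\}$. Its inverse $Z\mapsto Z_{21}Z_{11}^{-1}$ is continuous, so $J_0$ has compact sublevel sets. The feasible set is semialgebraic, so it has finitely many components, each path-connected. Each component therefore contains a local minimizer, which equals $\bar K$ by Theorem 3.

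For 2), use Proposition 1 with $Z'=Z(K^\star)$ and $\mathcal I=\{0,\dots,k\}$. Here $V=[I\ \ K^{\mathsf T}]^{\mathsf T}X_K^{1/2}$ and $K_t=(V_t)_u(\Gamma_0V_t)^{-1}$. The constants in Lemma 4 are locally uniform, so they can be chosen uniformly on the compact set. Convexity of $\phi$ and Taylor's theorem give
$$t\,(f(K)-f(K^\star))\le f(K)-f(K_t)\le C'\left(\sqrt t\,\|\nabla f(K)\|+t\,\theta+t^{3/2}\right),$$
where $\theta=\max\{0,-\lambda_{\min}(\nabla^2f(K))\}$. Divide by $t$, and take $t$ to be a small fixed multiple of $\|\nabla f(K)\|$. If the gradient vanishes, let $t\to0$ instead. $\square$

### D. Proof of Theorem 4

**Proof of statement 1).** Lemma 2 gives a regular point of rank $r=n+q$, and Theorem 1 realizes it in $\mathcal K_q$.

Now let $\bar{\mathsf K}\in\mathcal K_q$ be any controller whose Gramian $\bar Z$ has rank $r$. Then $X_{\bar{\mathsf K}}\succ0$, so Lemma 3 applies and $V$ is injective. Choose a left inverse $V^-$ of $V$ and a basis $y_1,\dots,y_{m-q}$ of $\ker\bar Z$. For $q=0$, choose $V^-=(\Gamma_0V)^{-1}\Gamma_0$, and let the $y_j^{\mathsf T}$ be the rows of $[-\bar K\ \ I]$.

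Define the linear functions $\sigma_j(Z)=y_j^{\mathsf T}Zy_j$ and $c(Z)=V^-Zy_1\in\mathbb R^r$. For $\epsilon,M>0$, consider the instance
$$\min\ \sum_j\sigma_j-\epsilon c_1\quad\text{subject to}\quad c_i\ge0\ \ (2\le i\le r),\qquad\sum_{i=1}^rc_i\le M\sigma_1. \tag{10}$$
It has $r$ constraints, and $\bar{\mathsf K}$ is feasible with cost zero. For $q=0$ and small $\epsilon$, (9) shows that the objective differs by a constant from one with a positive definite weight.

*The controller is not globally optimal.* Choose $y$ with $V^-y=0$, $y_1^{\mathsf T}y=1$, and $y_j^{\mathsf T}y=0$ for $j\ge2$. Let $\mathbf 1$ be the all-ones vector, and put
$$V'=V(I+D)^{1/2}+t\,y\mathbf 1^{\mathsf T}(I+D)^{-1/2}.$$
By statement 1) of Lemma 3 and the implicit function theorem, for small $t>0$ there is $D=O(t)$ with $V'V'^{\mathsf T}\in\mathcal Z$. By statement 2), this matrix is the Gramian of a controller in $\mathcal K_q$.

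It has $c=t\mathbf 1$, $0<\sigma_1=O(t^2)$, and $\sigma_j=0$ for $j\ge2$. Fix $t$ so small that its cost is negative. Then fix $M$ so large that it is strictly feasible.

*The controller is locally optimal.* For $Z\succeq0$ near $\bar Z$, the matrix $\Sigma=V^-Z(V^-)^{\mathsf T}$ is near $I$ and $c$ is small. Define the Schur complement
$$\zeta=\sigma_1-c^{\mathsf T}\Sigma^{-1}c\ge0.$$
If $Z$ is feasible and $c_1>0$, then $\|c\|_1\le M\sigma_1\le2M\|c\|_1^2+M\zeta$. Since $c$ is small, $c_1\le2M\zeta$. Thus every feasible $Z$ near $\bar Z$ satisfies
$$\sum_j\sigma_j-\epsilon c_1\ \ge\ \sum_j\sigma_j-2\epsilon M\zeta. \tag{11}$$
A controller of order $q$ has $\operatorname{rank}Z\le r$, so $\zeta=0$ and its cost is nonnegative.

**Proof of statement 2).** Choose a stable $A_h\in\mathbb R^{q'\times q'}$ and a vector $h$ with $(h^{\mathsf T},A_h)$ observable. The controller
$$\hat{\mathsf K}=\begin{bmatrix}\bar K&e_2h^{\mathsf T}\\0&A_h\end{bmatrix}\in\mathcal K_{q'}$$
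has Gramian $\bar Z$, so it is feasible and not globally optimal. By (11), it suffices to show that $2\epsilon M\zeta\le\sigma_2$ for all $\mathsf K$ near $\hat{\mathsf K}$.

Let $\hat x(s)$ be the Laplace or $z$-transform of the $n\times n$ state response to $E$ under $\mathsf K$. Let $\mathcal S$ be the real span of its rows, with the $L^2$ norm. Then
$$\hat u=D_c\hat x+C_c(sI-A_c)^{-1}B_c\hat x.$$
The number $\zeta$ is the squared distance from $e_1^{\mathsf T}\hat u$ to $\mathcal S$. The number $\sigma_2$ is at least the squared distance from $e_2^{\mathsf T}\hat u$ to $\mathcal S$. In particular, near $\hat{\mathsf K}$,
$$\zeta\le C\|e_1^{\mathsf T}C_c\|^2\|B_c\|^2.$$

For a matrix $B_1$ of unit norm, consider the distance from $e_2^{\mathsf T}C_c(sI-A_c)^{-1}B_1\hat x$ to $\mathcal S$. It is continuous in $(\mathsf K,B_1)$. At $\hat{\mathsf K}$, the rational matrix $\hat x$ is invertible because $W\succ0$. Also, $h^{\mathsf T}(sI-A_h)^{-1}B_1$ is nonconstant by observability. So this distance is positive at $\hat{\mathsf K}$ for every $B_1$.

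Compactness now gives $\sigma_2\ge C^{-1}\|B_c\|^2$ near $\hat{\mathsf K}$, after enlarging $C$. Since $e_1^{\mathsf T}C_c\to0$ as $\mathsf K\to\hat{\mathsf K}$, the required inequality follows. $\square$

## V. Conclusion

We characterized the state-input Gramians of stabilizing controllers of every order. Under Assumptions 1 and 2, this gives the exact order that guarantees strong duality with $k$ quadratic constraints. When the state Gramian is nonsingular, a spurious local minimum needs at least $n$ active constraints, and this count is sharp. The thresholds are the same in both time domains. The corresponding thresholds for output feedback are not addressed here.

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *Proc. ICML*, 2018.

[2] Y. Watanabe and Y. Zheng, "Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator," arXiv:2503.10964, 2025.

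[3] Y. Watanabe and Y. Zheng, "On the strong duality in continuous-time and discrete-time linear quadratic regulators," arXiv preprint, June 2026.

[4] V. A. Yakubovich, "Nonconvex optimization problem: The infinite-horizon linear-quadratic control problem with quadratic constraints," *Syst. Control Lett.*, vol. 19, 1992.

[5] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[6] A. Gattami, "Generalized linear quadratic control," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[7] F. Zhao, K. You, and T. Başar, "Global convergence of policy gradient primal-dual methods for risk-constrained LQRs," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] F. Zhao and K. You, "Policy gradient methods for the cost-constrained LQR: Strong duality and global convergence," arXiv preprint, 2024.

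[9] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," arXiv:2406.04001, 2024.

[10] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng, "Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality," arXiv:2603.04843, 2026.

[11] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[12] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[13] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[14] A. Beck, "Quadratic matrix programming," *SIAM J. Optim.*, vol. 17, 2007.

[15] R. E. Skelton, T. Iwasaki, and K. Grigoriadis, *A Unified Algebraic Approach to Linear Control Design*. Taylor & Francis, 1998.

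[16] T. T. Georgiou, "The structure of state covariances and its relation to the power spectrum of the input," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[17] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[18] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, vol. 103, 2005.

[19] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, vol. 73, 2020.

[20] E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," *Math. Program.*, vol. 209, 2025.

[21] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, vol. 108, 2006.

[22] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Rev.*, vol. 38, 1996.

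[23] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proof of Lemma 1

If $a^*\mathbf G=0$, the Gram identity gives $a^*\mathbf F=0$, so $a=0$. After multiplying on the left by an invertible matrix, we may thus assume that $\mathbf G$ and $[\mathbf F\ \ \mathbf E]$ both have orthonormal rows.

The contraction $\mathbf F\mathbf G^{\mathsf T}$ is Schur. Indeed, a left eigenvector $a$ with eigenvalue $\mu$ of modulus one would give
$$\|a^*\mathbf F-\mu a^*\mathbf G\|^2=\|a^*\mathbf F\|^2-\|a\|^2\le0,$$
contrary to the rank condition. If $j=r$, we can therefore take $[\Phi_d\ \ H_d]=\mathbf G^{\mathsf T}[\mathbf F\ \ \mathbf E]$.

If $j<r$, it suffices by induction to append one row while preserving the hypotheses. Fix a real unit row $g$ orthogonal to the rows of $\mathbf G$. Let $(f,e)$ be a real unit row orthogonal to the rows of $[\mathbf F\ \ \mathbf E]$. There are infinitely many choices of $(f,e)$, since $r+\rho-j\ge2$. Each preserves the Gram identity.

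Suppose a choice violates the rank condition. Then, for some $|\mu|=1$ and some complex row $a$,
$$a\mathbf F+f=\mu(a\mathbf G+g).$$
Both $(a\mathbf F+f,\ a\mathbf E+e)$ and $a\mathbf G+g$ have squared norm $\|a\|^2+1$, so $a\mathbf E+e=0$. Multiplying the first of these rows by $[\mathbf F\ \ \mathbf E]^{\mathsf T}$ gives $a=\mu(a\mathbf G+g)\mathbf F^{\mathsf T}$. Hence
$$a=a(\mu):=\mu g\mathbf F^{\mathsf T}(I-\mu\mathbf G\mathbf F^{\mathsf T})^{-1},$$
and
$$(f,e)=\psi(\mu):=\big(\mu(a(\mu)\mathbf G+g)-a(\mu)\mathbf F,\ -a(\mu)\mathbf E\big).$$

The function $\psi$ does not depend on $(f,e)$. It is analytic near the closed unit disk, and $\psi(0)=0$. If it is real at infinitely many points of the circle, then it is real on the whole circle by analyticity. The maximum principle then gives $\psi\equiv0$. In either case, only finitely many real unit rows are values of $\psi$ on the circle. Any other choice of $(f,e)$ preserves the hypotheses. $\square$

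### B. Proof of Lemma 2

*Step 1: Coordinates.* Let $V$ be injective with $r$ columns and $GV=[I\ \ 0]$. Write $FV=[\hat A\ \ \hat B]$. We identify $VYV^{\mathsf T}\in\mathcal Z$ with the matrix $Y\succeq0$, which satisfies
$$[\hat A\ \ \hat B]\,Y\,[\hat A\ \ \hat B]^{\mathsf T}+W=Y_{11}. \tag{12}$$
The points with $X:=Y_{11}\succ0$ have the form
$$Y=\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^{\mathsf T}+\begin{bmatrix}0&0\\0&S\end{bmatrix},\qquad X=\hat A_KX\hat A_K^{\mathsf T}+\hat BS\hat B^{\mathsf T}+W, \tag{13}$$
where $S\succeq0$ and $\hat A_K=\hat A+\hat BK$.

By (13), the powers of $\hat A_K$ are bounded. Moreover, a left eigenvector $a$ with an eigenvalue of modulus one satisfies $a^*\hat BS=0$ and $a^*W=0$. For $|\mu|=1$, it follows that $a^*[\hat A-\mu I\ \ \hat B]Y=0$ if and only if $a^*\hat A_K=\mu a^*$. Thus the point (13) is regular exactly when $\hat A_K$ is Schur.

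*Step 2: Statement 1).* The matrix $G$ has rank $n$; in CT this follows from stabilizability. So we may take $V$ square. By Assumption 1 and the PBH test for the pencil $F-\mu G$, the pair $(\hat A,\hat B)$ is Schur stabilizable and $(\hat A,[\hat B\ \ E])$ is controllable. In (13), take $\hat A_K$ Schur and $S=I$. The resulting $X$ and $Y$ are positive definite, and the point is regular.

*Step 3: The face.* Let $Z$ be regular of rank $r>n$. Then $GZ$ has rank $n$, because $a^*GZ=0$ forces $a^*FZ=0$. So we may take $V$ with $\operatorname{range}V=\operatorname{range}Z$. The face $\mathcal F=\mathcal F(Z)$ becomes the set of $Y\succeq0$ satisfying (12). The point $Z$ becomes a positive definite point (13), with data $(X^\circ,K^\circ,S^\circ)$ and $\hat A_{K^\circ}$ Schur.

The Lyapunov operator of $\hat A_{K^\circ}$ is invertible. Hence the equations (12) are independent, which gives the dimension formula. Keeping $K^\circ$ fixed and increasing $S$ shows that $\mathcal F$ is unbounded.

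Since $\mathcal F$ contains a positive definite point, its relative boundary consists of its singular points. This boundary is nonempty, because $\mathcal F$ has positive dimension and contains no line.

The boundary is locally the graph of a convex function. Its points with a unique supporting hyperplane in the affine hull of $\mathcal F$ are therefore dense [23, Th. 25.5]. Fix such a point $Y$. It remains to approximate $Y$ by regular points of rank $r-1$.

*Step 4: This point has $X\succ0$ and rank $r-1$.* For $\alpha=(\alpha_1,\alpha_2)\in\mathbb R^n\times\mathbb R^{r-n}$, define
$$g_\alpha(\mu)=\alpha_1^{\mathsf T}(\mu I-\hat A)^{-1}\hat B+\alpha_2^{\mathsf T}.$$
We claim that the real vector space $\{g_\alpha:\alpha\in\ker Y\}$ has dimension at most one.

For each nonzero $\alpha\in\ker Y$, the function $Y'\mapsto\alpha^{\mathsf T}Y'\alpha$ supports $\mathcal F$ at $Y$. All these functions are thus proportional on $\mathcal F$. Let $\alpha,\alpha'\in\ker Y$ with $g_\alpha\ne0$. By polarization, we can subtract a real multiple of $\alpha$ from $\alpha'$ so that, for some $\kappa\ge0$,
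$$\alpha^{\mathsf T}Y'\alpha'=0,\qquad\alpha'^{\mathsf T}Y'\alpha'=\kappa\,\alpha^{\mathsf T}Y'\alpha\qquad\text{for all }Y'\in\mathcal F.$$

Let $h$ be real, and let $\mu$ be a point of the unit circle that is not an eigenvalue of $\hat A$. For $y=((\mu I-\hat A)^{-1}\hat Bh,\ h)$, the matrix $Y'=Y+\operatorname{Re}(yy^*)$ satisfies (12). Therefore
$$\operatorname{Re}\big(g_{\alpha'}(\mu)h\ \overline{g_\alpha(\mu)h}\big)=0,\qquad|g_{\alpha'}(\mu)h|^2=\kappa|g_\alpha(\mu)h|^2.$$
Choose $h$ with $g_\alpha h\not\equiv0$. The real-rational function $g_{\alpha'}h/g_\alpha h$ takes one of the values $\pm\mathrm i\sqrt\kappa$ infinitely often. It is therefore constant, and the constant must be real. So $\kappa=0$ and $g_{\alpha'}=0$, which proves the claim.

Now let $a\in\ker X$ be real. By (12), $Wa=0$, and both $(a,0)$ and $(\hat A^{\mathsf T}a,\hat B^{\mathsf T}a)$ lie in $\ker Y$. Their associated functions are $g(\mu)=a^{\mathsf T}(\mu I-\hat A)^{-1}\hat B$ and $\mu g(\mu)$. The claim forces $g=0$. Hence $\hat B^{\mathsf T}a=0$ and $\hat A^{\mathsf T}a\in\ker X$.

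If $\ker X\ne0$, its complexification thus contains a vector $a\ne0$ with $a^*\hat A=\mu a^*$, $a^*\hat B=0$, and $a^*W=0$. Equation (13) for $Z$ then gives $(1-|\mu|^2)a^*X^\circ a=0$. This is impossible, since $\mu$ is an eigenvalue of the Schur matrix $\hat A_{K^\circ}$. So $X\succ0$.

Finally, if $\alpha\in\ker Y$ and $g_\alpha=0$, then $\alpha_2=0$ and $X\alpha_1=0$, so $\alpha=0$. By the claim, $\ker Y$ is one-dimensional.

*Step 5: Moving the marginal modes.* Write $Y$ as in (13). Then $\ker S$ is spanned by one real vector $h$. Put
$$A_0=\hat A_K,\qquad\beta=\hat Bh,\qquad W_0=\hat BS\hat B^{\mathsf T}+W\ne0.$$
If $A_0$ is Schur, then $Y$ is regular and we are done. Otherwise, let $\mu_1,\dots,\mu_l$ be its distinct eigenvalues of modulus one.

Any corresponding left eigenvector $a$ satisfies $a^*\hat BS=0$. It also satisfies $a^*\hat B\ne0$, because $Z$ is regular. Hence $a^*\beta\ne0$, so each of these eigenspaces is one-dimensional. Since $A_0$ has bounded powers, every $\mu_j$ is simple.

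Choose left and right eigenvectors $a_j,v_j$, closed under conjugation, with $a_j^*v_j=1$. Let $w_j=a_j^*Xa_j>0$. Since $a_j^*W_0=0$, the range of $W_0$ lies in the stable subspace of $A_0$. Let $A_s$ be the restriction of $A_0$ to this subspace. A generic real vector $f_0$ with $f_0^{\mathsf T}v_j=0$ for all $j$ satisfies
$$\gamma_j:=|a_j^*\beta|^2\,\big\|f_0^{\mathsf T}(\mu_jI-A_s)^{-1}W_0^{1/2}\big\|^2>0\qquad\text{for all }j.$$

For small real $f$, let $\mu_j(f)$ and $a_j(f)$ be the corresponding eigenvalues and left eigenvectors of $A_0+\beta f^{\mathsf T}$. The differential of $(\mu_j(f))_j$ at zero is $f\mapsto\big((a_j^*\beta)f^{\mathsf T}v_j\big)_j$. It maps onto the real space of conjugate-symmetric tuples. Also, $\mu_j(\epsilon f_0)=\mu_j$. By the implicit function theorem, there is $f_\epsilon=\epsilon f_0+O(\epsilon^2)$ with
$$\mu_j(f_\epsilon)=\mu_j\left(1-\frac{\epsilon^2\gamma_j}{2w_j}\right).$$
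For small $\epsilon>0$, the matrix $A_\epsilon=A_0+\beta f_\epsilon^{\mathsf T}$ is thus Schur. Let $X_\epsilon$ solve $X_\epsilon=A_\epsilon X_\epsilon A_\epsilon^{\mathsf T}+W_0$.

Restrict the identity $a_j(f)^*(\mu_j(f)I-A_0)=(a_j(f)^*\beta)f^{\mathsf T}$ to the stable subspace of $A_0$. This gives $a_j(f_\epsilon)^*W_0a_j(f_\epsilon)=\epsilon^2\gamma_j+o(\epsilon^2)$. Therefore
$$a_j(f_\epsilon)^*X_\epsilon a_j(f_\epsilon)=\frac{\epsilon^2\gamma_j+o(\epsilon^2)}{1-|\mu_j(f_\epsilon)|^2}\longrightarrow w_j.$$

Consider the linear map
$$X'\mapsto\big(X'-A_0X'A_0^{\mathsf T},\ (a_j^*X'a_j)_j\big).$$
It is injective, because the kernel of its first component is spanned over $\mathbb C$ by the matrices $v_jv_j^*$. It sends $X$ to $(W_0,(w_j)_j)$. The analogous maps for $A_\epsilon$ converge to it, and their values at $X_\epsilon$ converge to $(W_0,(w_j)_j)$. Hence $X_\epsilon\to X$.

The points (13) with data $(X_\epsilon,\ K+hf_\epsilon^{\mathsf T},\ S)$ are therefore regular, have rank $r-1$, and converge to $Y$. $\square$
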